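\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Subsampling MCMC and Samplers that See Only the Posterior]
{Subsampling MCMC Can Outperform Every Sampler that Sees Only the Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

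\begin{abstract}
Subsampling Metropolis-Hastings algorithms decide each move from a fresh random batch of data. Pillai and Smith asked in what sense this is better than running an exact sampler on one fixed subsample. We construct well-specified Bayesian models on a $d$-dimensional lattice box in which the uncorrected subsampling chain, with simple random walk proposals, mixes in polynomial time and samples the full-data posterior with vanishing expected Total Variation error. In the same models, every algorithm that accesses the data only by evaluating the likelihoods of up to $d$ disjoint subsamples, of any sizes, needs exponentially many evaluations. If injective one-way functions exist, polynomial-time algorithms fail even when given these likelihoods in closed form. For bounded log-likelihoods we prove an unconditional superpolynomial gap, using observations of superpolynomial length. The models are built for the purpose, and the polynomials have large degree.
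\end{abstract}

\maketitle

\section{Introduction}

A Metropolis-Hastings step reads an entire data set in order to make one decision. Subsampling algorithms make the decision from a small random batch instead, and draw a new batch at the next step \cite{KCW14,BDC14,BDH17}. They are usually viewed as cheap imitations of an ideal sampler, and are analyzed by bounding their distance from it.

Pillai and Smith \cite{PS14} carried out such an analysis for batches much smaller than the data set. They observed that their rates were no better than those of an exact sampler run on a single subsample chosen at the outset. They asked in what sense repeated resampling helps \cite[Remark 5.4]{PS14}. They also asked how much an approximate kernel can gain over the exact one, and whether perturbation bounds suffice to find out \cite[Section 4.2]{PS14}. Much of the later theory is pessimistic: for many regular models, subsampling saves at most a logarithmic factor \cite{JPS20}.

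This paper shows that resampling can do more than reduce the cost of a step. The posterior distribution contains all of the information in the data, but it can hold that information in a form that no efficient algorithm can extract. A chain that redraws its batch responds to more than the posterior. It can therefore sample posteriors that are out of reach of every method based on the posterior density.

\subsection{Our Contribution}

We study the two simplest subsampling chains of \cite{PS14}, with no correction and no control variates. We compare them with \textit{all} algorithms that see the data through the likelihood functions of a limited number of disjoint subsamples. This class contains Metropolis-Hastings with any proposal built from likelihood values, parallel tempering, annealed importance sampling and nested sampling, run on a fixed subsample or on the full data. We prove three separations.

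\begin{enumerate}
\item There is a $d$-dimensional model in which the subsampling chains sample the posterior with $\mathrm{poly}(d)$ single-observation likelihood evaluations, while every algorithm using at most $d$ subsamples needs order $2^{d}$ evaluations (Theorem \ref{ThmExp}). The competitor has exact arithmetic and unlimited computing time. The bound of $d$ subsamples can be replaced by any polynomial that is fixed before the model.
\item If injective one-way functions exist, a relabeling of this model defeats every polynomial-time algorithm that is given a formula for those likelihood functions (Theorem \ref{ThmOneWay}).
\item There are models with log-likelihood bounded by $3$ in which the chains use $M$ evaluations, while every algorithm using at most $M^{c}$ subsamples needs $M^{c \log M/\log\log M}$ evaluations (Theorem \ref{ThmBounded}). The observations are superpolynomially long, but an evaluation reads only a small part of one.
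\end{enumerate}

All three come from one construction, which applies to any model satisfying Assumption \ref{AssBase}. The idea is Condorcet's voting paradox. Suppose that each observation gives three parameter values $a,b,c$ the log-likelihoods $-1,0,1$, shifted cyclically by a uniform random amount. The log-likelihood of a sample adds up these scores and finds a tie. A chain that consults one observation finds that $b$ beats $a$, $c$ beats $b$ and $a$ beats $c$, each with probability $2/3$. Repeating the pattern along a line produces a drift on a landscape that is flat on average. We show that this drift can be aimed at the true parameter, that it survives larger batches, and that it leaves almost no trace in the likelihood of a fixed subsample.

We also show that a standard form of perturbation argument cannot detect such a gain (Proposition \ref{PropPert}), and that the posterior does not determine whether a subsampling chain is accurate (Proposition \ref{PropTwins}). Our models are artificial and our exponents are far from practical. We make no claim that gains of this size occur in routine applications.

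\subsection{Guide to the Paper}

Section \ref{SecNotation} defines the chains and their competitors. Section \ref{SecTech} gives the construction and its two main properties. The separations are in Section \ref{SecSep}. Section \ref{SecOther} concerns the limits of perturbation analysis and states open questions. The proofs are collected in the Appendix.

\subsection{Related Literature}

Perturbation bounds for approximate chains are developed in \cite{PS14,AFEB16,RS18} and surveyed in \cite{RSQ24}. The lower bounds of \cite{JPS20} concern posteriors that remain sensitive to the unread part of the data. Our parameter spaces are finite, so there is no conflict with them. The papers \cite{LW17,WWW19} relate minibatch chains to tempered posteriors, and \cite{OGJ14} obtains an exponential speed-up over untempered MCMC in a toy model by relating subsampling to annealing. Our lower bounds apply to tempering and annealing themselves.

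The closest precursor of our mechanism is \cite{MLR16}, which shows that noise in the acceptance ratio can make a Metropolis-Hastings chain transient. In physics, transport by a fluctuating sawtooth potential is known as a flashing ratchet \cite{AP92}, and we borrow the name. Here the direction of the ratchet depends on the unknown parameter and is hidden from the likelihood.

Montanari \cite{Mon15} and Bresler, Gamarnik and Shah \cite{BGS14} showed that reducing data to sufficient statistics can make estimation computationally hard. Their results are worst-case and rest on intractable normalizing constants. In Theorem \ref{ThmOneWay} the likelihood is easy to evaluate, the parameter is drawn from the prior, and the algorithm that succeeds is a generic Markov chain. One-way functions have been used to prove hardness of posterior sampling before, for instance in \cite{GJPPX24}.

There are parallel results in learning theory. Feldman \cite{Fel08} showed that local search driven by fresh samples can simulate a large class of learning algorithms. Abbe et al.\ \cite{AKMSS21} separate stochastic from full-batch gradient descent on specially built networks when gradients have limited precision, and \cite{ACKL21} gives a polynomial separation in convex optimization. In those works the loss function can be chosen freely. In ours it must be the log-likelihood of the model that generates the data, and this constraint is the main difficulty in Theorem \ref{ThmBounded}. That proof uses moment matching, in the manner of \cite{LNS99}. The smoothing technique of Lemma \ref{LemSmooth} is standard; see \cite{RR15}.

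\section{Notation} \label{SecNotation}

We write $\mathcal{L}(X)$ for the law of $X$, $\delta_{a}$ for a point mass, and $*$ for convolution. For a signed measure on a countable set, $\|\mu\|_{1} = \sum_{a} |\mu(a)|$. For probability measures, $\|\mu-\nu\|_{\TV} = \sup_{A}|\mu(A)-\nu(A)|$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The mixing time of a kernel $K$ with stationary distribution $\pi$ is the least $t$ with $\sup_{\theta}\|K^{t}(\theta,\cdot)-\pi\|_{\TV} \leq 1/4$.

A \textit{model} is a family of positive densities $\{p_{\theta}\}_{\theta \in \Theta}$ with respect to a common measure, where $\Theta$ is finite. The prior is always uniform. We draw $\theta^{*}$ from the prior and then i.i.d.\ observations $w_{1},\ldots,w_{N}$ from $p_{\theta^{*}}$. The posterior is $\pi_{N}(\theta) \propto \prod_{i=1}^{N} p_{\theta}(w_{i})$. The \textit{error} of a randomized algorithm with output $\hat{\theta}$ is
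\[
\Err(\hat{\theta}) = \E \, \| \mathcal{L}(\hat{\theta} \mid w_{1},\ldots,w_{N}) - \pi_{N} \|_{\TV}.
\]

Given a symmetric proposal kernel, a batch size $n$ and a weight $\beta \geq 1$, let $K_{n,\beta}$ be the kernel of Algorithm \ref{AlgSub}. The choice $\beta = N/n$ gives the narrow-tailed Algorithm 3 of \cite{PS14}. The choice $\beta = 1$ gives their wide-tailed Algorithm 5 with batches of size $n$, whose large-data limit prompted their question. A step costs at most $2n$ single-observation likelihood evaluations.

\begin{algorithm}[!ht]
\caption{Subsampling Metropolis-Hastings} \label{AlgSub}
\begin{algorithmic}
\STATE Start from any $X_{0} \in \Theta$.
\FOR{$t = 0,1,\ldots,T-1$}
\STATE Draw a proposal $\theta'$ from $X_{t}$.
\STATE Draw a new set $B$ of $n$ indices, uniformly without replacement from $\{1,\ldots,N\}$.
\STATE With probability $\min\{1, \prod_{i \in B} (p_{\theta'}(w_{i})/p_{X_{t}}(w_{i}))^{\beta}\}$ set $X_{t+1} = \theta'$.
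\STATE Otherwise set $X_{t+1} = X_{t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{defn}[Likelihood Algorithms]
A \textit{$(k,q)$-likelihood algorithm} is a randomized procedure that knows the model and has unlimited computing time. It names up to $k$ disjoint sets $B \subset \{1,\ldots,N\}$ of any sizes, called \textit{blocks}, and makes up to $q$ queries. A query consists of a named block $B$ and a point $\theta$, and returns the exact value of
\[
\Lambda_{B}(\theta) = \sum_{i \in B} \log p_{\theta}(w_{i}).
\]
Blocks and queries may be chosen adaptively. The procedure has no other access to the data.
\end{defn}

The case $k=1$ covers a fixed subsample and the full data set. Larger $k$ covers divide-and-conquer methods with $k$ shards and increasing sequences of $k$ subsamples. Some bound on $k$ is necessary, since with enough blocks one can run Algorithm \ref{AlgSub} itself. We always use the version of the likelihood that is displayed when a model is defined. Algorithms that use only likelihood ratios are unaffected by this choice.

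\section{Technical Results} \label{SecTech}

\subsection{The Ratchet Extension}

We start from a \textit{base model} $\{g_{\sigma}\}$ with parameter $\sigma \in \{-1,1\}^{d}$ and observation $x$, together with statistics $\phi_{1}(x),\ldots,\phi_{d}(x) \in [-1,1]$. Write $\P_{\sigma}$ and $\E_{\sigma}$ for i.i.d.\ sampling from $g_{\sigma}$. Throughout the paper $R$ is an integer with $R \geq \max(d,R_{0})$, where $R_{0}$ is a sufficiently large absolute constant.

For $\sigma^{*}, s \in \{-1,1\}^{d}$, say that $\sigma^{*}$ \textit{points to} $s$ if two conditions hold. First,
\begin{equation} \label{EqHint}
s_{j} \, \E_{\sigma^{*}}[\phi_{j}(x)] \geq R^{-1}, \qquad 1 \leq j \leq d.
\end{equation}
Second, whenever $\sigma'$ is obtained from $\sigma$ by changing one coordinate so that it agrees with $s$,
\begin{equation} \label{EqPass}
\P_{\sigma^{*}} \Big[ \prod_{i=1}^{n} g_{\sigma'}(x_{i}) \geq \prod_{i=1}^{n} g_{\sigma}(x_{i}) \Big] \geq R^{-2}, \qquad 1 \leq n \leq R.
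\end{equation}

\begin{assumption}[Weak Predictors] \label{AssBase}
Every $\sigma^{*} \in \{-1,1\}^{d}$ points to itself.
\end{assumption}

\begin{remark}
The assumption says that one observation predicts each bit slightly better than chance, and that correcting a bit is not nearly impossible. It allows the expected log-likelihood to be constant on $\{\sigma \neq \sigma^{*}\}$.
\end{remark}

We now define the \textit{ratchet extension} of the base model at scale $R$. Set
\[
\ell = R^{8}, \qquad L = R^{10}, \qquad \gamma = R^{-3}, \qquad \eta = R^{-1}.
\]
View $I = \{-L,\ldots,-1,1,\ldots,L\}$ as a path in which $-1$ and $1$ are adjacent. Call $t \in I$ \textit{inner} if $|t| \leq \ell$ and \textit{outer} otherwise. The parameter space is the box $\Theta = I^{d}$. Write $\sgn \theta$ for the vector of signs of $\theta$, and put $\sigma^{*} = \sgn \theta^{*}$. Let $\Omega_{\sigma}$ be the set of $\theta$ with $\sgn\theta = \sigma$ and all coordinates outer. The prior mass outside $\bigcup_{\sigma} \Omega_{\sigma}$ is at most $d\ell/L \leq 1/R$.

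Let $S(v)$ be the residue of $v$ modulo $3$, taken in $\{-1,0,1\}$, and let $Z = (1+2\cosh\eta)/3$. For $o \in \{-1,0,1\}$ and $u \in \{0,1,2\}$, put
\[
f(t;o,u) = \begin{cases} Z^{-|o|} \exp\big(\eta \, o \, S(t - \sgn t + u)\big), & t \text{ inner}, \\ 1, & t \text{ outer}. \end{cases}
\]
An observation $w = (x,(o_{j},u_{j})_{j \leq d})$ is generated under $\theta$ as follows. First draw $x$ from $g_{\sgn \theta}$. Then, independently for each $j$, draw an orientation $o_{j}$ with
\[
\P[o_{j} = 0 \mid x] = \tfrac12, \qquad \P[o_{j} = \pm 1 \mid x] = \tfrac14 \big(1 \pm \gamma \phi_{j}(x)\big),
\]
and then a phase $u_{j}$ with probabilities $\frac13 f(\theta_{j};o_{j},\cdot)$. These probabilities sum to one. The likelihood is
\begin{equation} \label{EqLik}
p_{\theta}(w) = g_{\sgn\theta}(x) \prod_{j=1}^{d} f(\theta_{j};o_{j},u_{j}).
\end{equation}
Since $0 \leq \log Z \leq \eta^{2}/2$, the logarithm of the product lies in $[-2,2]$.

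The proposal is always lazy simple random walk on $\Theta$. It holds with probability $1/2$. Otherwise it picks a coordinate and a direction uniformly and moves one step along $I$, holding if there is no neighbor in that direction.

\subsection{Convergence of Chains}

The first lemma shows that a sawtooth with mean zero creates a drift at every batch size.

\begin{lemma}[Drift Without Slope] \label{LemDrift}
There is an absolute constant $\rho_{0} > 0$ with the following property. Let $o_{i} \in \{-1,0,1\}$ satisfy $\P[o_{i}=0] = 1/2$ and $\E o_{i} = \rho \in (0,\rho_{0}]$. Let $D_{i}$ equal $1$ with probability $2/3$ and $-2$ otherwise. Suppose that all of these variables are independent, and put $W = \sum_{i=1}^{n} o_{i}D_{i}$. Then for all $n \geq 1$ and $b > 0$,
\[
\E \min(1,e^{bW}) - \E \min(1,e^{-bW}) \geq \frac{c \rho \, (1-e^{-b})^{2}}{\sqrt{n}}.
\]
\end{lemma}

Accumulated over the inner sites, this drift decides where the chain goes.

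\begin{lemma}[Destination of the Chain] \label{LemCell}
Fix $\theta^{*} \in \Omega_{\sigma^{*}}$ and suppose that $\sigma^{*}$ points to $s$. Let $N \geq R^{17}$, $1 \leq n \leq R$ and $\beta \geq 1$. With probability at least $1-e^{-R}$ over the data,
\[
\sup_{\theta \in \Theta} \, \sup_{t \geq R^{36}} \| K_{n,\beta}^{t}(\theta,\cdot) - \Unif(\Omega_{s}) \|_{\TV} \leq C/R.
\]
\end{lemma}

\begin{thm}[Ergodicity and Accuracy] \label{ThmErg}
Consider the ratchet extension of a base model that satisfies Assumption \ref{AssBase}. Let $N \geq R^{17}$, $1 \leq n \leq R$ and $\beta \geq 1$. Then
\[
\E \Big[ \sup_{\theta \in \Theta} \, \sup_{t \geq R^{36}} \| K_{n,\beta}^{t}(\theta,\cdot) - \pi_{N} \|_{\TV} \Big] \leq C/R.
\]
With probability at least $1-2/R$, the kernel $K_{n,\beta}$ has a unique stationary distribution and mixing time at most $R^{36}$.
\end{thm}

In particular, from any starting point, Algorithm \ref{AlgSub} achieves error $C/R$ with at most $2R^{37}$ single-observation evaluations, however large $N$ is.

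\subsection{Information in a Fixed Subsample}

For a block $B$ and $v \in \Z/3\Z$, let
\[
m_{j} = \sum_{i \in B} |o_{ij}|, \qquad V_{j}(v) = \sum_{i \in B} o_{ij} \, S(v+u_{ij}).
\]
We call $(m_{j},V_{j})_{j \leq d}$ the \textit{summary} of $B$. By \eqref{EqLik},
\begin{equation} \label{EqBlock}
\Lambda_{B}(\theta) = \sum_{i \in B} \log g_{\sgn\theta}(x_{i}) + \sum_{j \, : \, \theta_{j} \text{ inner}} \big( \eta V_{j}(\theta_{j} - \sgn\theta_{j}) - m_{j} \log Z \big).
\end{equation}
A \textit{null summary} is computed in the same way from new independent variables, with $\P[o_{ij} = \pm 1] = 1/4$ and $u_{ij}$ uniform. It can be generated without the data. The next lemma lets us compare the two kinds of summary.

\begin{lemma}[Sums Hide High-Order Differences] \label{LemSmooth}
Let $a_{1},\ldots,a_{r}$ be nonzero points of a lattice $\Z^{m}$, and let $\Delta = (\delta_{a_{1}} - \delta_{0}) * \cdots * (\delta_{a_{r}} - \delta_{0})$. Suppose that $\mu$ and $\mu_{i} = \mu + t_{i}\Delta$, $1 \leq i \leq n$, are probability measures, with $|t_{i}| \leq t$. Let $0 < \kappa \leq 1$, and suppose that for every $h \leq r$ each of these measures dominates $\kappa \, \nu * \frac12(\delta_{0}+\delta_{a_{h}})$ for some probability measure $\nu$. Then
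\[
\| \mu_{1} * \cdots * \mu_{n} - \mu^{*n} \|_{1} \leq n t \Big( \frac{4r}{\kappa n} \Big)^{r/2}.
\]
\end{lemma}

\begin{thm}[The Ratchet is Invisible] \label{ThmHide}
Consider the ratchet extension of any base model, with any $N$. Suppose that a procedure is given $x_{1},\ldots,x_{N}$, adaptively names up to $R$ disjoint blocks, and receives their summaries. Replacing these by independent null summaries changes the joint law of $\sigma^{*}$ and everything that the procedure sees by at most $C/R$ in Total Variation.
\end{thm}

\begin{remark} \label{RemReduce}
By \eqref{EqBlock}, an $(R,q)$-likelihood algorithm for the extension can therefore be simulated by an $(R,q)$-likelihood algorithm for the base model. The probability of finding $\sigma^{*}$ changes by at most $C/R$. So the extension makes sampling easy for Algorithm \ref{AlgSub} and gives its competitors essentially nothing.
\end{remark}

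\section{Separations and Applications to the Resampling Question} \label{SecSep}

It remains to find base models that satisfy Assumption \ref{AssBase} and have likelihoods that are hard to use.

\subsection{An Exponential Separation}

In the \textit{noisy copy model}, $x$ equals $\sigma$ with probability $1/2$, and is otherwise uniform on $\{-1,1\}^{d}$. With respect to the uniform distribution, $g_{\sigma}(x) = \frac12 + 2^{d-1}\mathbf{1}_{x=\sigma}$. We take $\phi_{j}(x)$ to be the $j$th coordinate of $x$.

\begin{thm}[Exponential Gain from Resampling] \label{ThmExp}
Let $R \geq \max(d,R_{0})$ and $N \geq R^{17}$. In the ratchet extension of the noisy copy model:
\begin{enumerate}
\item For every $n \leq R$, every $\beta \geq 1$ and every starting point, Algorithm \ref{AlgSub} achieves error at most $C/R$ with at most $2R^{37}$ single-observation evaluations.
\item Every $(R,q)$-likelihood algorithm has error at least $1 - C/R - (q+1)2^{-d}$.
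\end{enumerate}
\end{thm}

Taking $R=d$ gives an exponential gap between resampling and the best possible use of a fixed subsample's likelihood, whatever the size of that subsample.

\subsection{Posteriors in Closed Form}

One might suspect that Theorem \ref{ThmExp} reflects only the weakness of black-box access. Under a standard hypothesis it does not. A family of polynomial-time computable maps $H = H_{d}$ on $\{-1,1\}^{d}$ is \textit{one-way} if every randomized polynomial-time algorithm, given $H(\sigma)$ for uniform $\sigma$, finds a preimage with probability $d^{-\omega(1)}$.

Suppose that $H$ is also injective, and record $H(x)$ in place of $x$ in each observation. This only relabels the sample space, so part (1) of Theorem \ref{ThmExp} still holds. Since $x = \sigma$ exactly when $H(x) = H(\sigma)$, the likelihood can still be evaluated in polynomial time. Given the values $H(x_{i})$ and the summary of $B$, equation \eqref{EqBlock} is an explicit formula for $\Lambda_{B}$.

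\begin{thm}[Sufficient Statistics Do Not Suffice] \label{ThmOneWay}
Let $H$ be an injective one-way function, and let $R \geq d$ and $N \geq R^{17}$ be polynomials in $d$. Consider a randomized polynomial-time algorithm that is given $H(x_{1}),\ldots,H(x_{N})$ and the summaries of up to $R$ disjoint blocks of its choice. Its error tends to $1$ as $d \to \infty$.
\end{thm}

\begin{remark}
With the single block $\{1,\ldots,N\}$, the algorithm is handed a sufficient statistic and a formula for the unnormalized posterior. It cannot sample this posterior in polynomial time. The biased chain of Algorithm \ref{AlgSub} can, although it does nothing but compare likelihoods of small batches.
\end{remark}

\subsection{Bounded Log-Likelihoods}

In the noisy copy model, one observation can have a likelihood ratio of order $2^{d}$. The perturbation estimate in \cite[Lemma 4.6]{PS14} assumes instead that log-likelihoods are bounded. In that setting an observation cannot favor a tiny set of parameters by a large factor, and hiding the parameter takes more care.

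Fix an integer $J \geq 4$ and let $d = J^{3}$. An observation is $x = (y,z)$, where $y \in \{-1,1\}^{d}$ and $z = (z_{\sigma})_{\sigma \in \{-1,1\}^{d}}$ has entries in $\{0,\ldots,J\}$. Under a reference measure $Q$, the vector $y$ is uniform, and given $y$ the entries of $z$ are independent with
\begin{equation} \label{EqCounts}
Q[z_{\sigma} = v \mid y] = 2^{-J} \binom{J}{v} \Big( 1 + (-1)^{J-v} \, \frac{\sigma \cdot y}{2d} \Big).
\end{equation}
The first $J-1$ moments of this law do not depend on $\sigma \cdot y$, but its exponential moment does. The \textit{matched moment model} has densities
\[
g_{\sigma}(x) = \Big( \frac{1+e^{1/J}}{2} \Big)^{-J} e^{z_{\sigma}/J}
\]
with respect to $Q$. We take $\phi_{j}(x) = y_{j}$, and set
\[
\lambda = \tanh\big(\tfrac{1}{2J}\big)^{J}, \qquad R = \lceil 2d/\lambda \rceil.
\]

\begin{thm}[Superpolynomial Gain with Bounded Log-Likelihood] \label{ThmBounded}
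The ratchet extension of the matched moment model satisfies $|\log p_{\theta}(w)| \leq 3$ for all $\theta$ and $w$. As $J \to \infty$, uniformly in $N \geq R^{17}$:
\begin{enumerate}
\item For every $n \leq R$, every $\beta \geq 1$ and every starting point, Algorithm \ref{AlgSub} achieves error at most $C/R$ with at most $2R^{37}$ single-observation evaluations.
\item Every $(R,q)$-likelihood algorithm with $q \leq R^{\log R/(20 \log\log R)}$ has error $1-o(1)$.
\end{enumerate}
\end{thm}

\section{Other Analyses and Future Work} \label{SecOther}

\subsection{Limits of Perturbation Bounds}

A common way to analyze a subsampling chain is to couple it to a reference chain and bound the probability that the two make different decisions. This is done, for example, in \cite[Lemma 4.6]{PS14}. The following simple observation shows that such an estimate applies equally well to a fixed subsample.

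\begin{prop} \label{PropPert}
Let $K$ have stationary distribution $\pi$ and mixing time $\tmix$. Let $K_{B}$ be a kernel that depends on a random batch $B$, and suppose that $\E\|K_{B}(\theta,\cdot) - K(\theta,\cdot)\|_{\TV} \leq \epsilon$ for all $\theta$. Then for all $\theta$ and $t$, both
\[
\| (\E K_{B})^{t}(\theta,\cdot) - \pi \|_{\TV} \qquad \text{and} \qquad \E \| K_{B}^{t}(\theta,\cdot) - \pi \|_{\TV}
\]
are at most $t\epsilon + 2^{-\lfloor t/\tmix \rfloor}$.
\end{prop}

The first quantity is the error of the chain that redraws its batch, and the second is that of the chain that never does. This explains why the rates in \cite{PS14} do not distinguish them.

\subsection{Two Models with the Same Posterior}

Let the base model consist of $d$ independent signs with means $\sigma_{j}/R$. Let $\mathcal{M}^{+}$ be its ratchet extension when $\phi_{j}(x)$ is the $j$th coordinate of $x$. Let $\mathcal{M}^{-}$ be the extension with every $\phi_{j}$ negated.

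\begin{prop} \label{PropTwins}
Let $N \geq R^{17}$, $n \leq R$ and $\beta \geq 1$. The laws of $(\sigma^{*},\pi_{N})$ under $\mathcal{M}^{+}$ and $\mathcal{M}^{-}$ are within $C/R$ in Total Variation. After any $t \geq R^{36}$ steps, Algorithm \ref{AlgSub} has error at most $C/R$ under $\mathcal{M}^{+}$ and at least $1-C/R$ under $\mathcal{M}^{-}$.
\end{prop}

Thus no diagnostic computed from the posterior alone can decide, in general, whether these subsampling chains are accurate.

\begin{remark}[Open Question]
Is an exponential separation possible when the log-likelihood is bounded by a constant? Our construction loses the factor $\lambda \approx (2J)^{-J}$ in matching $J-1$ moments, and this limits Theorem \ref{ThmBounded} to a quasi-polynomial gap.
\end{remark}

\begin{remark}[Open Question]
Is there a model in common use for which a subsampling chain has a superpolynomial advantage over all polynomial-time algorithms based on the likelihood of one subsample?
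\end{remark}

\appendix
\section{Proofs of Technical Results}

\subsection{Proofs for Section \ref{SecTech}}

\begin{proof}[Proof of Lemma \ref{LemDrift}]
Let $r = e^{-b}$. The quantity to be bounded is $\E\psi(W)$, where $\psi(v) = \sgn(v)(1-r^{|v|})$. For integers $v \geq 1$,
\[
\frac{1}{\pi}\int_{0}^{\pi} \sin(v\xi)\cot(\xi/2)\,d\xi = 1, \qquad
\frac{1}{\pi}\int_{0}^{\pi} \sin(v\xi)\,\frac{2r\sin\xi}{1-2r\cos\xi+r^{2}}\,d\xi = r^{v}.
\]
Subtract these identities and use $\sin\xi = \cot(\xi/2)(1-\cos\xi)$. Since $\psi$ is odd, we get
\begin{equation} \label{EqFourier}
\E\psi(W) = \frac{1}{\pi}\int_{0}^{\pi} \mathrm{Im}\big(\chi(\xi)^{n}\big)\cot(\xi/2)\,h(\xi)\,d\xi,
\qquad h(\xi) = \frac{(1-r)^{2}}{1-2r\cos\xi+r^{2}},
\end{equation}
where $\chi$ is the characteristic function of $o_{1}D_{1}$. The function $h$ is decreasing on $[0,\pi]$ and is at least $(1-r)^{2}/4$. Directly,
\[
\mathrm{Re}\,\chi(\xi) = \frac12 + \frac{2\cos\xi+\cos 2\xi}{6}, \qquad
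\mathrm{Im}\,\chi(\xi) = \frac{2\rho}{3}\sin\xi\,(1-\cos\xi).
\]
On $[0,\pi]$ we therefore have
\[
\max\big(\tfrac14,\, 1-\tfrac12\xi^{2}\big) \leq \mathrm{Re}\,\chi \leq 1-c\xi^{2}, \qquad 0 \leq \mathrm{Im}\,\chi \leq \tfrac13\rho\xi^{3}.
\]
For small $\rho_{0}$ this gives $|\chi| \leq e^{-c\xi^{2}}$. The argument $\alpha$ of $\chi$ satisfies $0 \leq \alpha \leq 2\rho\xi^{3}$ on $[0,\pi]$, and $\alpha \geq c\rho\xi^{3}$ on $[0,1]$.

Write $\mathrm{Im}(\chi^{n}) = |\chi|^{n}\sin(n\alpha)$, and put $\xi_{0} = n^{-1/2}$ and $\xi_{1} = \rho^{-1/3}n^{-1/2}$. We split the integral in \eqref{EqFourier} into three ranges.
\begin{itemize}
\item For $\xi \leq \xi_{0}$ we have $|\chi|^{n} \geq 1/2$, $n\alpha \leq 1$ and $\cot(\xi/2) \geq 1/\xi$. The integrand is at least $c\,h(\xi_{0})\,n\rho\xi^{2}$.
\item For $\xi_{0} < \xi \leq \xi_{1}$ we have $n\alpha \leq 2 < \pi$, so the integrand is nonnegative.
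\item For $\xi > \xi_{1}$ the integrand is at least $-4h(\xi_{0})\,n\rho\xi^{2}e^{-cn\xi^{2}}$.
\end{itemize}
Substituting $v = \sqrt{n}\,\xi$ gives
\[
\E\psi(W) \geq \frac{\rho\,h(\xi_{0})}{\sqrt{n}} \Big( c - C\int_{\rho^{-1/3}}^{\infty} v^{2}e^{-cv^{2}}dv \Big).
\]
The bracket is bounded below by a positive constant once $\rho_{0}$ is small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemCell}]
Put $\epsilon = R^{-7}$ and $T = R^{36}$. In coordinate $j$, call a move \textit{forward} if it goes towards the endpoint $s_{j}L$.

\textit{Step 1: acceptance probabilities.} The probability that a given proposal is accepted is a $U$-statistic of order $n$ in the data, with kernel taking values in $[0,1]$. Its mean is the acceptance probability for $n$ i.i.d.\ observations. By Hoeffding's inequality for $U$-statistics \cite[Section 5]{Hoe63}, it differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2\lfloor N/n \rfloor\epsilon^{2}) \leq 2e^{-2R^{2}}$.

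For a move that changes no sign, the likelihood ratio depends only on $(j,\theta_{j},\theta'_{j})$. Since $f(-1;\cdot) = f(1;\cdot)$, the ratio for a move that changes a sign is the ratio in the base model, and depends only on $(j,\sgn\theta)$. So there are at most $4dL + d2^{d}$ distinct acceptance probabilities. With probability at least $1-e^{-R}$, all are within $\epsilon$ of their means. We fix data for which this holds.

Since $\theta^{*} \in \Omega_{\sigma^{*}}$, the phases are uniform and independent of all other variables. Let $a$ and $b$ be the forward and backward acceptance probabilities across an edge of $I$ in coordinate $j$. There are four cases.

\begin{enumerate}
\item \textit{Both ends are outer.} Then $a = b = 1$.
\item \textit{Both ends are inner and have the same sign.} The forward log-likelihood ratio of one observation is $\eta s_{j}o_{j}D$, with $D$ as in Lemma \ref{LemDrift}. By \eqref{EqHint}, $\E[s_{j}o_{j}]$ lies in $[R^{-4}/2,\,R^{-3}/2]$. Also $1-e^{-\beta\eta} \geq \eta/2$. So Lemma \ref{LemDrift} shows that the mean of $a-b$ is at least $cR^{-13/2} \geq 3\epsilon$. Hence $a-b \geq \epsilon$, which gives $a \geq \epsilon$ and $b/a \leq 1-\epsilon$.
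\item \textit{One end is inner and one is outer.} The log-likelihood ratio of a batch for entering the inner site is $\eta V - m\log Z$, where $0 \leq m\log Z \leq R\eta^{2}/2 < \eta$. Here $V$ is a sum of independent symmetric integer variables whose atoms are at most $2/3$. So $\P[V \geq 1] \geq 1/6$ and $\P[V \leq 0] \geq 1/2$. Hence $a,b \geq 1/7$.
\item \textit{The edge joins $-1$ and $1$.} Now $a$ and $b$ depend on the other coordinates, but \eqref{EqPass} gives $a \geq R^{-2}-\epsilon \geq \epsilon$ for all values of them.
\end{enumerate}
The rest of the proof uses only these four facts. Reflecting coordinates if necessary, we may take $s = (1,\ldots,1)$.

\textit{Step 2: hitting times.} Fix $j$ and number the edges of $I$ from left to right. Let $a_{e},b_{e}$ be the acceptance probabilities for edge $e$, except that for the middle edge we use the worst-case values $a_{e} = \epsilon$ and $b_{e} = 1$. Define positive numbers $G_{e}$ by
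\[
a_{1}G_{1} = 1, \qquad a_{e}G_{e} = 1 + b_{e-1}G_{e-1}.
\]
The ratio $b_{e}/a_{e}$ is at most $1$, except on three edges where it is at most $7$, $1/\epsilon$ and $7$. Therefore $a_{e}G_{e} \leq 98L/\epsilon$ and $G_{e} \leq 98L/\epsilon^{2}$.

Let $U(t)$ be the sum of $G_{e}$ over the edges to the right of $t$. Then $0 \leq U \leq 196L^{2}/\epsilon^{2}$. As long as $\theta_{j} \neq L$, each step of the chain decreases $U(\theta_{j})$ by at least $1/(4d)$ in conditional expectation. So from any state, the expected time for coordinate $j$ to reach $L$ is at most $784\,dL^{2}/\epsilon^{2} \leq 784R^{35}$. By Markov's inequality and the Markov property, it fails to reach $L$ by time $T$ with probability at most $e^{-cR}$.

\textit{Step 3: an auxiliary chain.} Let $\bar{X}$ be the chain on $\{1,\ldots,L\}^{d}$ with the same transition probabilities, except that moves across the middle edge are rejected. This is a product of birth-and-death chains, so it is reversible with respect to a product measure $\bar{\pi}$. The bound of Step 2 holds for $\bar{X}$ by the same argument.

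Each marginal $\bar{\pi}_{j}$ is constant on the outer sites. It satisfies $\bar{\pi}_{j}(\ell) \leq 7/(L-\ell)$, and $\bar{\pi}_{j}(t) \leq (1-\epsilon)\bar{\pi}_{j}(t+1)$ for $t < \ell$. Hence
\begin{equation} \label{EqAux}
\| \bar{\pi} - \Unif(\Omega_{s}) \|_{\TV} \leq \frac{7d\ell}{L-\ell} \leq \frac{C}{R}, \qquad
\bar{\pi}_{j}(1) \leq (1-\epsilon)^{\ell-1} \leq e^{1-R}.
\end{equation}

\textit{Step 4: coupling.} Start $X$ at an arbitrary $\theta$, and start $\bar{X}$ from $\bar{\pi}$. At each step, choose the same coordinate $j$ for both chains. If their $j$th coordinates differ, toss a fair coin to decide which chain attempts a move, and let the other hold. If the coordinates are equal and exceed $1$, the transition probabilities agree, and we move them together. If some coordinate of $\bar{X}$ equals $1$, declare failure and run the chains independently from then on.

By \eqref{EqAux}, failure occurs by time $T$ with probability at most $(T+1)de^{1-R}$. Before failure, two coordinates cannot cross without meeting, and they stay together once they meet. They must therefore have met by the time both have visited $L$. By Step 2,
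\[
\| K_{n,\beta}^{T}(\theta,\cdot) - \bar{\pi} \|_{\TV} \leq (T+1)de^{1-R} + 2de^{-cR} \leq C/R.
\]
Together with \eqref{EqAux}, this proves the bound for $t = T$. For $t > T$, the measure $K_{n,\beta}^{t}(\theta,\cdot)$ is a mixture of the measures $K_{n,\beta}^{T}(\theta',\cdot)$, so the bound persists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmErg}]
Let $\hat{\sigma}_{j}$ be the sign of $\sum_{i \leq N}\phi_{j}(x_{i})$. By \eqref{EqHint} and Hoeffding's inequality, $\P[\hat{\sigma} \neq \sigma^{*}] \leq de^{-N/(2R^{2})}$. Let $\theta'$ be a draw from $\pi_{N}$. Its joint law with the data is the same as that of $\theta^{*}$. So $\P[\sgn\theta' \neq \hat{\sigma}]$ obeys the same bound, and $\theta'$ has an inner coordinate with probability at most $1/R$. It follows that
\begin{equation} \label{EqPost}
\E[1-\pi_{N}(\Omega_{\sigma^{*}})] \leq 1/R + 2de^{-N/(2R^{2})} \leq 2/R.
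\end{equation}
The likelihood is constant on $\Omega_{\sigma^{*}}$, so $\|\pi_{N}-\Unif(\Omega_{\sigma^{*}})\|_{\TV} = 1-\pi_{N}(\Omega_{\sigma^{*}})$.

With probability at least $1-2/R$, we have $\theta^{*} \in \Omega_{\sigma^{*}}$ and the conclusion of Lemma \ref{LemCell} holds with $s = \sigma^{*}$. The first claim now follows from the triangle inequality. On the same event, any two rows of $K_{n,\beta}^{R^{36}}$ are within $2C/R \leq 1/4$ of each other in Total Variation. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemSmooth}]
Replace $\mu_{i}$ by $\mu$ one index at a time. The total change is at most $nt\max_{i}\|\Delta * \omega_{i}\|_{1}$, where each $\omega_{i}$ is a convolution of $n-1$ factors taken from $\mu,\mu_{1},\ldots,\mu_{n}$. Select $r$ disjoint groups of $k = \lfloor (n-1)/r \rfloor$ factors, and note that $k+1 \geq n/r$. The norm $\|\cdot\|_{1}$ is submultiplicative under convolution. So it suffices to show that the convolution $\omega$ of the $h$th group satisfies
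\[
\| (\delta_{a_{h}}-\delta_{0}) * \omega \|_{1} \leq \frac{2}{\sqrt{\kappa(k+1)}}.
\]
By hypothesis, $\omega$ is a mixture of translates of the law of $a_{h}\cdot\mathrm{Bin}(Y,1/2)$, where $Y \sim \mathrm{Bin}(k,\kappa)$. The law $\mathrm{Bin}(Y,1/2)$ is unimodal, and its largest atom is at most $(Y+1)^{-1/2}$. Its first difference thus has norm at most $2(Y+1)^{-1/2}$. The claim follows from Jensen's inequality and the bound $\E[(Y+1)^{-1}] \leq (\kappa(k+1))^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHide}]
At a cost of $1/R$, we may assume that $\theta^{*}$ has no inner coordinate, so that all phases are uniform. Condition on $\theta^{*}$ and on $x_{1},\ldots,x_{N}$. When a block is named, its variables $(o_{ij},u_{ij})$ have not been used before. They are therefore independent of the past, and independent across $i$ and $j$.

Fix $j$, and condition also on the set of $i$ with $o_{ij} \neq 0$. This set has the same law for true and null summaries. If it is empty there is nothing to compare. Otherwise let $e_{u} = (S(v+u))_{v \in \Z/3\Z} \in \Z^{3}$, and note that $e_{0}+e_{1}+e_{2} = 0$. Expanding the product gives
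\[
\Delta := (\delta_{e_{0}}-\delta_{0}) * (\delta_{e_{1}}-\delta_{0}) * (\delta_{e_{2}}-\delta_{0}) = \sum_{u=0}^{2} (\delta_{e_{u}} - \delta_{-e_{u}}).
\]
Let $\mu$ be uniform on the six points $\pm e_{u}$. The vector $V_{j}$ is a sum of $m_{j}$ independent steps. These have law $\mu + \frac16\gamma\phi_{j}(x_{i})\Delta$ in the true summary and law $\mu$ in the null summary.

Each of these laws gives mass at least $1/12$ to all six points. The points $e_{1}$ and $-e_{2}$ differ by $e_{0}$, and similarly for the other two directions. So Lemma \ref{LemSmooth} applies with $r=3$, $\kappa = 1/6$ and $t = \gamma/6$. It bounds the distance between the two laws of $V_{j}$ by
\[
m_{j}\,\frac{\gamma}{6}\Big(\frac{72}{m_{j}}\Big)^{3/2} \leq 102\gamma.
\]
Summing over $d$ coordinates and at most $R$ blocks gives $102\,dR\gamma \leq 102/R$.
\end{proof}

\subsection{Proofs for Section \ref{SecSep}}

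Testing the Total Variation distance on the set $\Omega_{\sigma^{*}}$ and using \eqref{EqPost} shows that every algorithm satisfies
\begin{equation} \label{EqErrLower}
\Err(\hat{\theta}) \geq 1 - 2/R - \P[\sgn\hat{\theta} = \sigma^{*}].
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmExp}]
We first check Assumption \ref{AssBase}. We have $\sigma^{*}_{j}\E_{\sigma^{*}}\phi_{j} = 1/2$. In \eqref{EqPass} we have $\sigma \neq \sigma^{*}$, and the event is that $\sigma'$ occurs in the batch at least as often as $\sigma$. The point $\sigma$ arises only from the uniform draws, so by symmetry this event has probability at least $1/2$. Part (1) now follows from Theorem \ref{ThmErg}.

For part (2), we may assume that $q < 2^{d}$. By Remark \ref{RemReduce} and \eqref{EqErrLower}, it suffices to show that a likelihood algorithm for the base model finds $\sigma^{*}$ with probability at most $(q+1)2^{-d}$. A query reveals only the number of times that a point occurs in a block.

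Consider the following reference experiment. Generate the data on an abstract set of $2^{d}$ labels, one of which is marked as the true parameter. Assign the $i$th unmarked label to the $i$th distinct point queried, and answer with the counts of that label. This experiment does not involve $\sigma^{*}$. So $\sigma^{*}$ is queried or output with probability at most $(q+1)2^{-d}$.

In the real experiment, the law of the data is invariant under permutations of $\{-1,1\}^{d}$ that fix $\sigma^{*}$. Hence every run in which $\sigma^{*}$ is neither queried nor output has the same probability in both experiments. The bound therefore holds in the real experiment too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOneWay}]
Let $p = \P[\sgn\hat{\theta} = \sigma^{*}]$. We use the algorithm to invert $H$. Given $H(\sigma^{*})$ for uniform $\sigma^{*}$, form a list of $N$ independent entries. Each entry is $H(\sigma^{*})$ with probability $1/2$, and is otherwise the image under $H$ of a new uniform point. Given $\sigma^{*}$, this list has the law of $H(x_{1}),\ldots,H(x_{N})$. Run the algorithm on the list, supply null summaries for its blocks, and return $\sgn\hat{\theta}$.

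This takes polynomial time. By Theorem \ref{ThmHide}, it returns $\sigma^{*}$ with probability at least $p-C/R$. Since $H$ is one-way, $p \to 0$. Now apply \eqref{EqErrLower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmBounded}]
\textit{The base model.} By \eqref{EqCounts} and the binomial theorem,
\[
\E_{Q}[g_{\sigma}(x) \mid y] = 1 + \lambda\,\frac{\sigma \cdot y}{2d}.
\]
So $g_{\sigma}$ is a probability density, and the right side is the density of $y$ under $\P_{\sigma}$ with respect to the uniform law. Given $y$, the entries of $z$ remain independent under $\P_{\sigma}$, and all except $z_{\sigma}$ still have law \eqref{EqCounts}. Clearly $|\log g_{\sigma}| \leq 1$, so $|\log p_{\theta}| \leq 3$. We also record that
\begin{equation} \label{EqSizes}
\log R = (1+o(1))\,J\log J, \qquad J = (1+o(1))\frac{\log R}{\log\log R}.
\end{equation}

\textit{Part (1).} We have $\sigma^{*}_{j}\E_{\sigma^{*}}y_{j} = \lambda/(2d) \geq 1/R$, which is \eqref{EqHint}. The event in \eqref{EqPass} is $\{Y \geq 0\}$, where $Y = \sum_{i \leq n}(z_{i,\sigma'}-z_{i,\sigma})$ and $\sigma \neq \sigma^{*}$. The law \eqref{EqCounts} has mean $J/2$, and tilting by $e^{z/J}$ increases the mean. Hence $\E Y \geq 0$. Since $Y$ is an integer and $Y \leq nJ$,
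\[
0 \leq \E Y \leq nJ\,\P[Y \geq 0] - \P[Y < 0].
\]
Thus $\P[Y \geq 0] \geq (nJ+1)^{-1} \geq R^{-2}$. So Assumption \ref{AssBase} holds, and Theorem \ref{ThmErg} applies.

\textit{Part (2).} By \eqref{EqSizes}, $q \leq R^{J/10}$ for large $J$. By Remark \ref{RemReduce} and \eqref{EqErrLower}, it suffices to consider an $(R,q)$-likelihood algorithm for the base model. A query $(B,\sigma)$ reveals only $F_{B}(\sigma) = \sum_{i \in B} z_{i,\sigma}$. Let $A$ be the event that $\sigma^{*}$ is queried or output. We show that $\P[A] = o(1)$ by modifying the experiment three times.

First, draw the entries $z_{i,\sigma^{*}}$ from \eqref{EqCounts} as well, keeping the law of the $y_{i}$ unchanged. These entries are not read until $\sigma^{*}$ is queried, so $\P[A]$ does not change.

Second, call a block \textit{large} if its size $n$ exceeds $\sqrt{R}$. Answer each new query to a large block with an independent $\mathrm{Bin}(nJ,1/2)$ variable. To bound the effect, condition on all of the $y_{i}$. The sums $F_{B}(\sigma)$ are then independent for distinct pairs $(B,\sigma)$. The law \eqref{EqCounts} equals
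\[
\mathrm{Bin}(J,1/2) + 2^{-J}\,\frac{\sigma \cdot y}{2d}\,(\delta_{1}-\delta_{0})^{*J},
\]
and it dominates $\frac12\mathrm{Bin}(J,1/2)$. Apply Lemma \ref{LemSmooth} with $r = J$, $\kappa = 1/2$ and $t = 2^{-J-1}$. For large $J$, each answer changes in Total Variation by at most
\[
n\Big(\frac{2J}{n}\Big)^{J/2} \leq \sqrt{R}\,\Big(\frac{2J}{\sqrt{R}}\Big)^{J/2} \leq R^{-J/5}.
\]
So $\P[A]$ changes by at most $qR^{-J/5} = o(1)$.

Third, draw the $y_{i}$ in the remaining blocks from the uniform law. These blocks contain at most $R^{3/2}$ observations in total, which we may regard as read in order from one i.i.d.\ sequence. The relative entropy of one $y_{i}$ with respect to the uniform law is at most its $\chi^{2}$-divergence, which is $\lambda^{2}/(4d) \leq 4d/R^{2}$. By Pinsker's inequality, $\P[A]$ changes by at most $(2d/\sqrt{R})^{1/2} = o(1)$.

After these modifications, the answers are independent of $\sigma^{*}$. So $A$ has probability at most $(q+1)2^{-d}$. This tends to $0$, because $\log q = O(J^{2}\log J)$ and $d = J^{3}$.
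\end{proof}

\subsection{Proofs for Section \ref{SecOther}}

\begin{proof}[Proof of Proposition \ref{PropPert}]
Write
\[
K_{B}^{t} - K^{t} = \sum_{v=0}^{t-1} K^{v}(K_{B}-K)K_{B}^{t-v-1}.
\]
The last factor in each term is a contraction in Total Variation, and the measure $K^{v}(\theta,\cdot)$ does not depend on $B$. So each term contributes at most $\epsilon$ in expectation. The same identity applies with $\E K_{B}$ in place of $K_{B}$, and $\E K_{B}$ is within $\epsilon$ of $K$ by convexity. Finally, $\|K^{t}(\theta,\cdot)-\pi\|_{\TV} \leq 2^{-\lfloor t/\tmix \rfloor}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropTwins}]
By \eqref{EqBlock}, the posterior in both models is the same function of $x_{1},\ldots,x_{N}$ and the summary of $\{1,\ldots,N\}$. By Theorem \ref{ThmHide}, both laws of $(\sigma^{*},\pi_{N})$ are within $C/R$ of the law obtained from a null summary. This proves the first claim.

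If $\sigma$ and $\sigma'$ differ in coordinate $j$, the event in \eqref{EqPass} is $\{\sigma'_{j}\sum_{i \leq n}x_{ij} \geq 0\}$. It has probability at least $1/2$ for unbiased signs. By Pinsker's inequality, it has probability at least $1/2 - R^{-1/2}$ under $\P_{\sigma^{*}}$, whatever the value of $\sigma'_{j}$. Hence $\sigma^{*}$ points to $\sigma^{*}$ in $\mathcal{M}^{+}$, and to $-\sigma^{*}$ in $\mathcal{M}^{-}$.

Theorem \ref{ThmErg} gives the claim for $\mathcal{M}^{+}$. In $\mathcal{M}^{-}$, Lemma \ref{LemCell} shows that the chain lies in $\Omega_{-\sigma^{*}}$ with probability at least $1-C/R$. On the other hand, \eqref{EqPost} and the first claim give $\E\,\pi_{N}(\Omega_{\sigma^{*}}) \geq 1-C/R$. So the error is at least $1-C/R$.
\end{proof}

\end{document}
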